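\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Voting with Coarse Beliefs and Arbitrary Utilities:\\ Exact Pareto Efficiency and a Cubic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

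\begin{abstract}
Leung, Lui and Pass constructed voting rules that are strategy-proof in large elections when each voter has an i.i.d.\ belief whose probabilities have a common denominator at most $K$. Their rules violate Pareto efficiency with small probability, and they need a gap of $1/K$ between the utilities of any two candidates. We remove both restrictions. Fix the number of candidates and any Pareto efficient generalized scoring rule with integer scores, such as plurality, Borda or instant-runoff. We construct an anonymous randomized rule that is exactly Pareto efficient, and is strategy-proof for all utility functions and all such beliefs once the number $n$ of voters exceeds a constant times $K^3$. Except with probability $e^{-\Omega(n^{1/3})}$, it elects the winner of the given rule on a profile that differs from the submitted one in at most $n^{2/3}$ ballots. With at least three candidates, order $K^3$ voters are necessary for any rule with this incentive guarantee that respects large supermajorities. For plurality, we find the optimal exponent of $K$ at every level of accuracy considered by Leung, Lui and Pass.
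\end{abstract}

\section{Introduction}

A voting rule is \emph{strategy-proof} if no voter can profit from misreporting her preferences. With three or more candidates, this requirement leaves little room for design. A deterministic strategy-proof rule under which every candidate can win is a dictatorship \cite{Gib73,Sat75}. A randomized strategy-proof rule that is \emph{Pareto efficient}, meaning that it never elects a candidate to whom all voters prefer one and the same rival, is a lottery over dictatorships \cite{Gib77}. Uncertainty about the other votes does not by itself help. McLennan \cite{McL11} proved that random dictatorship is the only anonymous Pareto efficient rule that is strategy-proof with respect to (w.r.t.) all i.i.d.\ beliefs, and this conclusion is stable under small violations of efficiency \cite{LLP14,LLP15}.

\paragraph{Coarse beliefs.} Leung, Lui and Pass \cite{LLP14} found a way around these theorems. They assume that beliefs are \emph{coarse}: the probabilities in a voter's belief have a common denominator at most $K$. For a fixed number of candidates and any $0<\delta<1/2$, they give a variant of plurality for $n$ voters with three properties.
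\begin{enumerate}
\item Once $n$ exceeds a constant times $K^{\lceil 1/(1/2-\delta)\rceil}$, a voter with a coarse i.i.d.\ belief cannot gain by lying, \emph{provided that her utilities for any two candidates differ by at least $1/K$}. The required number of voters, as a function of $K$, is called the \emph{rate}.
\item A Pareto dominated candidate is elected with probability $e^{-\Omega(n^{2\delta})}$.
\item Except with probability $e^{-\Omega(n^{2\delta})}$, the winner's number of first-place votes is within $n^{1/2+\delta}$ of the largest.
\end{enumerate}
They also treat other positional scoring rules and a variant of instant-runoff voting.

\paragraph{Are coarse beliefs enough on their own?} The condition on utilities and the loss of efficiency have the same source. The rules of \cite{LLP14} leave a tiny incentive to lie, which is outweighed by occasionally running an inefficient rule that punishes lies. A voter who is nearly indifferent between two candidates hardly feels the punishment for swapping them, yet the swap may change the chances of a third candidate. To cover all utility functions, that change must be exactly zero at every coarse belief. We show that this can be arranged, with exact Pareto efficiency, for a class of rules containing most of those in common use. Write
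\[
\gamma(\delta)=\max\Big\{3,\ \frac{1}{1/2-\delta}\Big\}.
\]

\begin{theorem}[Informal]\label{thm:informal1}
Fix the number of candidates, a number $0<\delta<1/2$, and a Pareto efficient generalized scoring rule $r$ with integer scores. There is an anonymous, exactly Pareto efficient randomized rule that is strategy-proof w.r.t.\ coarse i.i.d.\ beliefs, for all utility functions, with rate $O(K^{\gamma(\delta)})$. Except with probability $e^{-\Omega(n^{2\delta})}$, it elects a candidate who wins under $r$ after at most $n^{1/2+\delta}$ ballots are changed.
\end{theorem}

For plurality we also retain property 3 exactly as stated above. Since $\gamma(\delta)\le\lceil 1/(1/2-\delta)\rceil$, our rate is never larger in order than the one stated in \cite{LLP14}. Our second result shows that both terms in $\gamma(\delta)$ are needed.

\begin{theorem}[Informal]\label{thm:informal2}
Suppose there are at least three candidates, and a rule is strategy-proof w.r.t.\ coarse i.i.d.\ beliefs for all utility functions. If it elects the top choice of a large enough supermajority with probability tending to one, then its rate is $\Omega(K^3)$. If it has property 3 above, then its rate is $\Omega(K^{\gamma(\delta)})$.
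\end{theorem}

Thus the optimal rate for plurality is $\Theta(K^{\gamma(\delta)})$, with no logarithmic gap. The cubic bound comes from an asymptotic form of McLennan's theorem: with $o(K^3)$ voters, any such rule that satisfies a robust form of unanimity converges to random dictatorship at every rational belief of full support.

The proof in \cite{LLP14} does not need its exponent to be rounded up. Under their condition on utilities it therefore gives a subcubic rate when $\delta<1/6$. Theorem \ref{thm:informal2} shows that no construction can do this without a condition on utilities.

\subsection{Our Construction}

\paragraph{Step 1: Tests on which one voter has no influence.} Suppose that $N$ voters each hold a bit, and we want to know whether the ones form a clear majority. Call a randomized test \emph{flat} if its acceptance probability does not depend on a voter's own bit whenever the other bits are i.i.d.\ with a bias of denominator at most $Q$. A threshold slightly above $N/2$ is almost flat. Its influence at bias $1/2$ is small and can be cancelled directly. Every other admissible bias is at least $1/(2Q)$ away from $1/2$, so the influence there is $e^{-\Omega(N/Q^2)}$. We cancel all these influences at once by interpolation. The admissible biases are at least $1/Q^2$ apart, and we show that interpolating at such points magnifies the data by only $N e^{O(Q^4/N)}$. When $N$ is a large multiple of $Q^3$, the correction is exponentially small. The same method gives a flat test with one-sided error for whether a few of the bits are ones.

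\paragraph{Step 2: From tests to an efficient rule.} We split the voters at random into a constant number of committees, each of which runs one flat test. Some committees carry out the comparisons on which $r$ is based. The others use the one-sided test to certify, for a pair of candidates $(x,y)$, that somebody prefers $x$ to $y$. We then apply $r$ to a synthetic profile that agrees with the comparisons and contains only certified preferences. Flatness gives strategy-proofness, and the certificates give Pareto efficiency even when some tests err.

\paragraph{Discussion.} Our rules are less natural than those of \cite{LLP14}, and their constants are large. Their purpose is to identify what coarse beliefs make possible. As in the definition of strategy-proofness, truthfulness is only required to be weakly optimal. Section \ref{sec:framework} explains how to make it strictly optimal at every coarse belief under which each pair of candidates can be ranked both ways.

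\subsection{Other Related Work}

Requiring truthfulness for all utility functions at a given belief is known as ordinal Bayesian incentive compatibility \cite{dAP88}. Majumdar and Sen \cite{MS04} show that many deterministic rules satisfy it at the uniform belief, while for generic independent beliefs it forces dictatorship among unanimous deterministic rules. We require it of one randomized rule at all coarse beliefs simultaneously.

Birrell and Pass \cite{BP11} approximate voting rules by approximately strategy-proof ones. We use their measure of closeness, the number of ballots that must be changed. Azevedo and Budish \cite{AB19} study incentives that vanish in the limit under i.i.d.\ beliefs. After \cite{LLP14}, the closest work we know is that of N\'u\~nez and Pivato \cite{NP19}. They approximate any deterministic rule in large electorates by mixing it with a lottery that rewards honesty, under assumptions that make a single vote unlikely to be pivotal. That method outweighs a small incentive to lie, whereas ours cancels it. For dominant strategies, approximate efficiency is studied in \cite{BLR22}, and restrictions on utility functions in \cite{Led25}.

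Several of our tools are adapted from elsewhere. Splitting agents at random for the sake of incentives is familiar from auctions \cite{GHW01}. Interpolation at separated points by a diagonally dominant kernel is in the spirit of Ingham's inequality \cite{Ing36}. Complex analysis is a standard way to limit the zeros of polynomials with bounded coefficients; see \cite{BEK99}. The last step of our impossibility proof follows the swapping arguments of \cite{Gib77,McL11,LLP14}.

\subsection{Outline of Paper}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:positive} presents flat tests, the general framework and its applications. Section \ref{sec:negative} gives the lower bounds. Proofs omitted from these sections are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\C$ be a set of $m\ge2$ candidates, and let $\P$ be the set of strict orderings of $\C$. The first candidate in $P\in\P$ is $\tp(P)$. A \emph{profile} is a vector $\vec P\in\P^n$ of ballots. A \emph{voting rule} $v$ assigns to every profile, of any length $n\geq 1$, a distribution over $\C$; the probability of $x$ is $v(x,\vec P)$. The rule is \emph{anonymous} if permuting the ballots does not change this distribution. It is \emph{Pareto efficient} if $v(y,\vec P)=0$ whenever some $x$ is above $y$ on every ballot.

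A \emph{statistic} is a function $w:\P\to\Z$, extended to profiles by $w(\vec P)=\sum_i w(P_i)$.

\begin{definition}[Integer generalized scoring rule]
A deterministic rule $r$ is an \emph{integer generalized scoring rule} if there is a finite set $W$ of statistics such that $r(\vec P)$ depends only on the signs $\sgn w(\vec P)\in\{-1,0,1\}$, $w\in W$.
\end{definition}

This is the class of Xia and Conitzer \cite{XC08} with integer scores, in the hyperplane form of \cite{MPR13}. It contains plurality, Borda, instant-runoff, Copeland and maximin, with ties broken by a fixed order. All five are Pareto efficient.

Constants in asymptotic notation may depend on $m$, on $\delta$, and on the other fixed data of a statement, such as $r$ and $W$. They never depend on $n$, $K$ or the profile. A bound of the form $e^{-\Omega(n^{2\delta})}$ is asserted for all sufficiently large $n$.

\subsection{Strategy-Proofness with respect to Coarse Beliefs}

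A \emph{belief} is a distribution $\phi$ over $\P$. Let $\Phi_K$ be the set of beliefs whose probabilities have a common denominator at most $K$. In \cite{LLP14} a belief is called $\alpha$-coarse if its probabilities are integer multiples of some $\beta\ge\alpha$. Since they sum to one, $1/\beta$ is an integer, so the $\alpha$-coarse beliefs are exactly $\Phi_{\lfloor1/\alpha\rfloor}$. A utility function $u:\C\to[0,1]$ is \emph{consistent} with $P$ if it is strictly decreasing along $P$.

\begin{definition}[Ordinally large-scale strategy-proof]\label{def:sp}
A rule $v$ is \emph{strategy-proof w.r.t.\ $\Phi_K$ for $n$ voters} if, for every voter $i$, all $P_i,P_i'\in\P$, every $\phi\in\Phi_K$ and every $u$ consistent with $P_i$,
\[
\E[u(v(\vec P_{-i},P_i))]\ge\E[u(v(\vec P_{-i},P_i'))],\qquad\text{where }\vec P_{-i}\sim\phi^{n-1}.
\]
It is \emph{ordinally large-scale strategy-proof with rate $\nu$} if this holds for all positive integers $K$ and all $n\ge\nu(K)$.
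\end{definition}

The large-scale strategy-proofness of \cite{LLP14} asks for the same inequality only when distinct values of $u$ differ by at least $\alpha$. So Definition \ref{def:sp}, with a polynomially bounded rate, implies their notion. By linearity it also covers any mixture of i.i.d.\ beliefs from $\Phi_K$.

\subsection{Binomial Averages and Farey Fractions}

Let $b_{D,j}(p)=\binom Dj p^j(1-p)^{D-j}$. For a function $h$ on $\{0,\dots,D\}$, put
\[
B_Dh(p)=\sum_{j=0}^D h(j)\,b_{D,j}(p),\qquad \Delta h(j)=h(j+1)-h(j).
\]
Then $(B_Dh)'=D\cdot B_{D-1}(\Delta h)$. We write $\|\cdot\|$ for the maximum norm. Let $\F_Q$ be the set of fractions in $[0,1]$ with denominator at most $Q$. Distinct points of $\F_Q$ are at least $1/Q^2$ apart, so $|\F_Q|\le Q^2+1$.

We use Hoeffding's inequality \cite{Hoe63}: a sum of $D$ variables in $[0,1]$ exceeds its mean by at least $a$ with probability at most $e^{-2a^2/D}$, and likewise for the lower tail. It holds for independent variables and for samples drawn without replacement.

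\section{Exactly Efficient Strategy-Proof Voting w.r.t.\ Coarse i.i.d.\ Beliefs}\label{sec:positive}

We first describe the two tests, then assemble them into a general framework, and finally apply the framework to specific rules.

\subsection{Flat Tests}

A \emph{test} on $N$ bits is a function $g:\{0,\dots,N\}\to[0,1]$. If $j$ of the bits are ones, it accepts with probability $g(j)$.

\begin{definition}[Flat test]
A test $g$ on $N$ bits is \emph{$Q$-flat} if $B_{N-1}(\Delta g)(p)=0$ for every $p\in\F_Q$.
\end{definition}

In other words, if $N-1$ of the bits are i.i.d.\ with a bias in $\F_Q$, the acceptance probability is the same for both values of the remaining bit. We obtain flat tests from the following interpolation bound.

\begin{lemma}\label{lem:interp}
Let $M,Q$ be positive integers with $M\ge12Q^2$. For every $y:\F_Q\to\R$ there is $h:\{0,\dots,2M\}\to\R$ such that $B_{2M}h=y$ on $\F_Q$ and
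\[
\|h\|\le M e^{144Q^4/M}\,\|y\|.
\]
\end{lemma}

\begin{lemma}\label{lem:tests}
Let $M,Q,s$ be positive integers with $M\ge36Q^3$ and $M\ge2Qs$, and suppose that $\lambda:=3M^2e^{-s^2/(2M)}<1/2$. There are $Q$-flat tests on $2M+1$ bits of the following two kinds:
\begin{enumerate}
\item a \emph{margin test} $g_{\rm mar}$, with $|g_{\rm mar}(j)-\mathbf 1[j>M+s]|\le2\lambda$ for all $j$;
\item a \emph{witness test} $g_{\rm wit}$, with $g_{\rm wit}(0)=g_{\rm wit}(1)=0$ and $g_{\rm wit}(j)\ge1-2\lambda$ for all $j\ge2$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:tests}.

\subsection{Our General Framework}\label{sec:framework}

Fix a deterministic Pareto efficient rule $r$, a finite set $W$ of statistics, and numbers $0<\delta<1/2$ and $c>0$. Let $R\ge1$ be an integer with $|w(P)|\le R$ for all $w\in W$ and $P\in\P$, and let $T=|W|+m(m-1)$. For $n$ voters, set
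\[
M=\Big\lfloor\frac n{3T}\Big\rfloor,\quad N=2M+1,\quad s=\Big\lfloor\frac{c\,n^{1/2+\delta}}{5RT}\Big\rfloor,\quad Q=\Big\lfloor\min\Big\{\Big(\frac M{36}\Big)^{1/3},\frac M{2s}\Big\}\Big\rfloor .
\]
Then $Q=\Theta(n^{1/\gamma(\delta)})$ and $\lambda=e^{-\Omega(n^{2\delta})}$. Choose $n_0$ so that, for all $n\ge n_0$, the hypotheses of Lemma \ref{lem:tests} hold, $TN<n\le2TN$, and $8Tm^2<s<n$. For $n<n_0$, our rule $v$ is random dictatorship: it elects the top choice of a uniformly random voter. For $n\ge n_0$ it has two stages.

\begin{description}
\item[Stage 1:] Using a uniformly random permutation of the voters, form $T$ disjoint committees of $N$ voters, and appoint one further voter as \emph{chair}. All later random choices are independent.
\begin{itemize}
\item One committee is assigned to each $w\in W$. For a member with ballot $P$, draw a bit that equals one with probability $\frac12+\frac{w(P)}{2R}$. Accept or reject $w$ by running $g_{\rm mar}$ on these bits.
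\item One committee is assigned to each ordered pair $(x,y)$ of distinct candidates. A member's bit is one if she ranks $x$ above $y$. Accept or reject $(x,y)$ by running $g_{\rm wit}$ on these bits.
\end{itemize}
\item[Stage 2:] Call $\vec P^*\in\P^n$ \emph{compatible} if $w(\vec P^*)>0$ for every accepted $w$, and no ballot of $\vec P^*$ ranks $x$ above $y$ for any rejected pair $(x,y)$. If a compatible profile exists, take the first one in a fixed enumeration of $\P^n$ and elect $r(\vec P^*)$. Otherwise, elect the chair's top choice.
\end{description}

\begin{theorem}[General framework]\label{thm:framework}
The rule $v$ has the following properties:
\begin{enumerate}
\item $v$ is ordinally large-scale strategy-proof with rate $O(K^{\gamma(\delta)})$.
\item $v$ is anonymous and Pareto efficient.
\item On every $\vec P\in\P^n$, with probability $1-e^{-\Omega(n^{2\delta})}$, the winner is $r(\vec P^*)$ for some $\vec P^*\in\P^n$ such that $w(\vec P^*)>0$ for every $w\in W$ with $w(\vec P)>c\,n^{1/2+\delta}$.
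\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:framework}.

\paragraph{Strict incentives.} The rule can be modified as follows. If all pairs are accepted, then with probability $e^{-n^{2\delta}}$ skip Stage 2, draw two distinct candidates uniformly, and elect the one the chair ranks higher. No candidate is dominated when all pairs are accepted, and the new step gives the chair no reason to lie. So the proof of Theorem \ref{thm:framework} still applies. If a belief gives positive probability to both orders of every pair, then a voter holding it expects to decide the new step with positive probability. Every lie reverses some pair. Hence truthfulness is her unique best response when her belief also lies in $\Phi_K$ and $n$ is above the rate and $n_0$.

\subsection{Applications of our General Framework}

\begin{example}[{\bf Plurality and Borda}]\label{ex:plurality}
Let $r$ be a Pareto efficient positional scoring rule with integer points. Let $W$ consist of the score differences of all ordered pairs of candidates, and let $c=1$. On the event in property 3, a candidate who trails another by more than $n^{1/2+\delta}$ in $\vec P$ also trails in $\vec P^*$, and so loses. Hence, with probability $1-e^{-\Omega(n^{2\delta})}$, the winner's score is within $n^{1/2+\delta}$ of the highest. This is the accuracy guarantee of \cite{LLP14}.
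\end{example}

For other rules we need to pass from agreement of signs to closeness of profiles. The next lemma is a proximity statement of a kind standard in integer programming \cite[Chapter 17]{Sch86}.

\begin{lemma}\label{lem:prox}
For every finite set $W$ of statistics there is $C_W>0$ with the following property. Let $t\ge1$ and $\vec P,\vec P^*\in\P^n$. Suppose that $\sgn w(\vec P^*)=\sgn w(\vec P)$ for all $w\in W$ with $|w(\vec P)|>t$. Then some $\vec P'\in\P^n$ differs from $\vec P$ in at most $C_Wt$ ballots and has $\sgn w(\vec P')=\sgn w(\vec P^*)$ for all $w\in W$.
\end{lemma}

See Appendix \ref{app:framework} for a proof. We can now state Theorem \ref{thm:informal1} formally.

\begin{theorem}[{\bf Generalized Scoring Rules}]\label{thm:main}
Let $r$ be a Pareto efficient integer generalized scoring rule, and let $0<\delta<1/2$. There is a voting rule $v$ with the following properties:
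\begin{enumerate}
\item $v$ is ordinally large-scale strategy-proof with rate $O(K^{\gamma(\delta)})$.
\item $v$ is anonymous and Pareto efficient.
\item On every $\vec P\in\P^n$, with probability $1-e^{-\Omega(n^{2\delta})}$, the winner is $r(\vec P')$ for some $\vec P'\in\P^n$ that differs from $\vec P$ in at most $n^{1/2+\delta}$ ballots.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a set $W$ that defines $r$, and close it under negation. Apply Theorem \ref{thm:framework} with $c=1/C_W$. On the event in its property 3, Lemma \ref{lem:prox} applies with $t=c\,n^{1/2+\delta}$, which is at least $1$ for large $n$. The resulting profile $\vec P'$ has the same signs as $\vec P^*$, so $r(\vec P')=r(\vec P^*)$.
\end{proof}

The choice $\delta=1/6$ gives the statement in the abstract. If a small constant fraction of the ballots may be changed, then $r$ need not be a generalized scoring rule.

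\begin{corollary}[{\bf Arbitrary Anonymous Rules}]\label{cor:any}
Let $r$ be any deterministic, anonymous, Pareto efficient rule, and let $\eta>0$. The conclusion of Theorem \ref{thm:main} holds for $r$, with $\eta n$ ballots in place of $n^{1/2+\delta}$ ballots.
\end{corollary}

This is also proved in Appendix \ref{app:framework}.

\section{Impossibility of Strategy-Proofness at a Smaller Rate}\label{sec:negative}

The results of this section assume neither anonymity nor Pareto efficiency. They use two conditions on nearly unanimous profiles.

\begin{definition}[Robust unanimity; respecting supermajorities]
A rule $v$ satisfies \emph{robust unanimity} if for every $\eps>0$ there is $\rho>0$ such that, for all sufficiently large $n$, we have $v(x,\vec P)\ge1-\eps$ whenever at least $(1-\rho)n$ voters rank $x$ first. It \emph{respects supermajorities} if one $\rho>0$ works for every $\eps$.
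\end{definition}

Random dictatorship satisfies the first condition but not the second. Each of the five rules named in Section \ref{sec:prelim} elects a candidate ranked first by more than $(1-1/m)n$ voters. So any rule that approximates one of them, in the sense of property 3 of Theorem \ref{thm:main}, respects supermajorities.

For a rule $v$, let $f_n(x,\phi)=\E_{\vec P\sim\phi^n}[v(x,\vec P)]$. Let $\sigma_x(\phi)=\Pr_{P\sim\phi}[\tp(P)=x]$ be the \emph{top share} of $x$. Under random dictatorship, $f_n(x,\phi)=\sigma_x(\phi)$. Let $\Lambda$ be the set of beliefs whose probabilities are all positive and rational.

\begin{theorem}\label{thm:subcubic}
Let $m\ge3$, and let $v$ satisfy robust unanimity. Suppose that $v$ is strategy-proof w.r.t.\ $\Phi_{K_\ell}$ for $n_\ell$ voters, for $\ell=1,2,\dots$, where $n_\ell\to\infty$ and $n_\ell/K_\ell^3\to0$. Then $f_{n_\ell}(x,\phi)\to\sigma_x(\phi)$ for all $x\in\C$ and $\phi\in\Lambda$.
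\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge3$, and let $v$ be ordinally large-scale strategy-proof with rate $\nu$.
\begin{enumerate}
\item If $v$ respects supermajorities, then $\nu(K)=\Omega(K^3)$.
\item Let $0<\delta<1/2$. Suppose that on every profile, with probability $1-e^{-\Omega(n^{2\delta})}$, the winner's number of first-place votes is within $n^{1/2+\delta}$ of the largest. Then $\nu(K)=\Omega(K^{\gamma(\delta)})$.
\end{enumerate}
\end{theorem}

Thus the rate in Example \ref{ex:plurality} is optimal for plurality for every $\delta$. The rate in Theorem \ref{thm:main} is optimal for all five named rules when $\delta\le1/6$.

We derive these theorems from four lemmas, proved in Appendix \ref{app:negative}. An \emph{$\{x,y\}$-move} transfers mass from an ordering in which $x$ and $y$ are adjacent to the ordering obtained by swapping them. The first lemma says that strategy-proofness forces many critical points along such a move.

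\begin{lemma}\label{lem:critical}
Let $v$ be strategy-proof w.r.t.\ $\Phi_K$ for $n$ voters. Let $\phi_0,\phi_1$ be beliefs with a common denominator $k\le K$ that differ by an $\{x,y\}$-move, and let $z\notin\{x,y\}$. Then $G(p)=f_n(z,(1-p)\phi_0+p\phi_1)$ equals $B_ng(p)$ for some $g$ with values in $[0,1]$, and $G'=0$ on $\F_{\lfloor K/k\rfloor}$.
\end{lemma}

Next we need two elementary estimates on how Farey fractions are spread.

\begin{lemma}\label{lem:farey}
Let $q_1<\dots<q_J$ be the points of $\F_Q$ in a closed subinterval of $[0,1]$ of length $L$.
\begin{enumerate}
\item If $L=8/Q$, then $J\ge Q/8$.
\item For any $L$, we have $\sum_{a<J}(q_{a+1}-q_a)^2\le 4Q^{-2}\big(1+L(1+2\ln Q)\big)$.
\end{enumerate}
\end{lemma}

A binomial average with this many critical points cannot change quickly.

\begin{lemma}\label{lem:rigid}
Let $G=B_ng$, where $g$ has values in $[0,1]$, and suppose that $G'=0$ on $\F_Q$.
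\begin{enumerate}
\item If $0<\tau\le1/2$ and $Q\ge24/\tau$, then $|G'(p)|\le n\,e^{288n/(\tau Q^2)}\,2^{-Q/8}$ for all $p\in[\tau,1-\tau]$.
\item If $p\in\F_Q\cap(0,1)$ and $q\in(0,1)$, then $G(q)\ge G(p)\exp\big(-\frac{n(p-q)^2}{q(1-q)}\big)$.
\end{enumerate}
\end{lemma}

The last lemma is a random dictatorship theorem for limits of voting rules.

\begin{lemma}\label{lem:limit}
Let $m\ge3$, and let $F$ assign to every $\phi\in\Lambda$ a distribution $F(\cdot,\phi)$ over $\C$. Suppose that
\begin{itemize}
\item[(L)] an $\{x,y\}$-move within $\Lambda$ does not change $F(z,\cdot)$ for any $z\notin\{x,y\}$, and
\item[(U)] for each $x$, $F(x,\phi)\to1$ uniformly as $\sigma_x(\phi)\to1$.
\end{itemize}
Then $F(x,\phi)=\sigma_x(\phi)$ for all $x$ and $\phi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:subcubic}]
Since $\Lambda$ is countable, every subsequence of $(f_{n_\ell})$ has a further subsequence that converges at all points of $\C\times\Lambda$. By Lemma \ref{lem:limit}, it suffices to check (L) and (U) for any such limit $F$. Condition (U) follows from robust unanimity and the law of large numbers.

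For (L), let $\phi,\phi'\in\Lambda$ differ by an $\{x,y\}$-move from $P$ to $P'$. Obtain $\phi_0$ and $\phi_1$ from $\phi$ by placing the whole mass $\phi(P)+\phi(P')$ on $P$ and on $P'$, respectively. These beliefs have a common denominator $k$ that does not depend on $\ell$. Both $\phi$ and $\phi'$ have the form $(1-p)\phi_0+p\phi_1$ with $p\in[\tau,1-\tau]$, for some fixed $\tau>0$. Let $z\notin\{x,y\}$, let $G_\ell$ be the polynomial of Lemma \ref{lem:critical}, and let $Q=\lfloor K_\ell/k\rfloor$. Then $Q\to\infty$ and $n_\ell=o(Q^3)$. By Lemma \ref{lem:rigid}(1), $|G_\ell'|\le e^{o(Q)}2^{-Q/8}\to0$ uniformly on $[\tau,1-\tau]$. Hence $F(z,\phi)=F(z,\phi')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=n(K)=\max\{\lceil\nu(K)\rceil,K\}$. Then $v$ is strategy-proof w.r.t.\ $\Phi_K$ for $n$ voters. Both claimed bounds are superlinear in $K$, so it suffices to prove them for $n(K)$.

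For part 1, suppose that $n(K)/K^3\to0$ along a subsequence. Take $\rho$ from the supermajority condition, and choose $\phi\in\Lambda$ with $\sigma_x(\phi)>1-\rho$. Then $f_n(x,\phi)\to1$ by the law of large numbers. But Theorem \ref{thm:subcubic} gives $f_n(x,\phi)\to\sigma_x(\phi)<1$ along the subsequence, a contradiction.

For part 2, the rule respects supermajorities, so $n=\Omega(K^3)$ by part 1. It remains to show that $n=\Omega(K^{2/(1-2\delta)})$. We may assume that $K$ is large and $n\le K^{\gamma(\delta)}$. Take distinct candidates $x,y,z$. Let $P$ begin with $x,y$, let $P'$ be $P$ with these two swapped, and let $P''$ begin with $z$. Let $\phi_p$ give probabilities
\[
\tfrac35(1-p),\qquad \tfrac35p,\qquad \tfrac25
\]
to $P,P',P''$, respectively. By Lemma \ref{lem:critical}, $G(p)=f_n(z,\phi_p)$ satisfies the hypotheses of Lemma \ref{lem:rigid} with $Q=\lfloor K/5\rfloor$.

Let $\eta=1/\ln n$. Since $1/Q\le\eta$, we can choose $p_-,p_+\in\F_Q$ with
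\[
p_-\in[\tfrac23-2\eta,\tfrac23-\eta],\qquad p_+\in[\tfrac23+\eta,\tfrac23+2\eta].
\]
Under $\phi_{p_-}$, candidate $z$ leads every rival by at least $3\eta n/5$ first-place votes in expectation. Under $\phi_{p_+}$, it trails $y$ by at least that many. As $n^{1/2+\delta}=o(\eta n)$, the accuracy assumption and Hoeffding's inequality give
\[
G(p_-)\ge\tfrac12,\qquad G(p_+)\le e^{-\Omega(n^{2\delta})}+e^{-\Omega(\eta^2n)}=e^{-\Omega(n^{2\delta})}.
\]
Now apply Lemma \ref{lem:rigid}(2) to each pair of consecutive points of $\F_Q$ in $[p_-,p_+]$. This interval stays away from $0$ and $1$, its length is at most $4\eta$, and $Q\le n$. By Lemma \ref{lem:farey}(2), the squared gaps sum to $O(1/Q^2)$. Hence $G(p_+)\ge G(p_-)e^{-O(n/Q^2)}$. Comparing the bounds gives $n^{2\delta}=O(n/Q^2)$, that is, $n=\Omega(K^{2/(1-2\delta)})$.
\end{proof}

\begin{thebibliography}{GHW01}
\small
\bibitem[AB19]{AB19} E.~M. Azevedo and E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies} 86, 2019.
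\bibitem[BEK99]{BEK99} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society} 79, 1999.
\bibitem[BLR22]{BLR22} F.~Brandt, P.~Lederer, and R.~Romen. Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes. arXiv:2201.10418, 2022.
\bibitem[BP11]{BP11} E.~Birrell and R.~Pass. Approximately strategy-proof voting. \emph{IJCAI}, 2011.
\bibitem[dAP88]{dAP88} C.~d'Aspremont and B.~Peleg. Ordinal Bayesian incentive compatible representations of committees. \emph{Social Choice and Welfare} 5, 1988.
\bibitem[GHW01]{GHW01} A.~V. Goldberg, J.~D. Hartline, and A.~Wright. Competitive auctions and digital goods. \emph{SODA}, 2001.
\bibitem[Gib73]{Gib73} A.~Gibbard. Manipulation of voting schemes: a general result. \emph{Econometrica} 41, 1973.
\bibitem[Gib77]{Gib77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 1977.
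\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem[HW79]{HW79} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}, 5th edition. Oxford, 1979.
\bibitem[Ing36]{Ing36} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Mathematische Zeitschrift} 41, 1936.
\bibitem[Led25]{Led25} P.~Lederer. Strategyproof randomized social choice for restricted sets of utility functions. arXiv:2508.16195, 2025.
\bibitem[LLP14]{LLP14} S.~Leung, E.~Lui, and R.~Pass. Voting with coarse beliefs. arXiv:1405.5827, 2014.
\bibitem[LLP15]{LLP15} S.~Leung, E.~Lui, and R.~Pass. Stronger impossibility results for strategy-proof voting with i.i.d.\ beliefs. arXiv:1504.02514, 2015.
\bibitem[McL11]{McL11} A.~McLennan. Manipulation in elections with uncertain preferences. \emph{Journal of Mathematical Economics} 47, 2011.
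\bibitem[MPR13]{MPR13} E.~Mossel, A.~D. Procaccia, and M.~Z. R\'acz. A smooth transition from powerlessness to absolute power. \emph{Journal of Artificial Intelligence Research} 48, 2013.
\bibitem[MS04]{MS04} D.~Majumdar and A.~Sen. Ordinally Bayesian incentive compatible voting rules. \emph{Econometrica} 72, 2004.
\bibitem[NP19]{NP19} M.~N\'u\~nez and M.~Pivato. Truth-revealing voting rules for large populations. \emph{Games and Economic Behavior} 113, 2019.
\bibitem[Sat75]{Sat75} M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory} 10, 1975.
\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[XC08]{XC08} L.~Xia and V.~Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. \emph{ACM EC}, 2008.
\end{thebibliography}

\appendix

\section{Proofs for Flat Tests}\label{app:tests}

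\begin{proof}[Proof of Lemma \ref{lem:interp}]
Put $\theta=12Q^2/M\le1$ and $\omega(p)=\arctan(\theta p)$. We first represent trigonometric monomials in $\omega(p)$, up to a common factor, as binomial averages. Let $X_1,\dots,X_{2M}$ be i.i.d.\ bits of bias $p$. For an integer $k$ with $|k|<M$, let
\[
Z_k=\prod_{a\le M+k}(1+i\theta X_a)\prod_{a>M+k}(1-i\theta X_a).
\]
Then $|Z_k|\le(1+\theta^2)^M\le e^{144Q^4/M}$. Let $h_k(j)$ be the average of $Z_k$ over the bit strings with $j$ ones. Then $\|h_k\|\le e^{144Q^4/M}$, and
\begin{equation}\label{eq:char}
B_{2M}h_k(p)=\E[Z_k]=(1+i\theta p)^{M+k}(1-i\theta p)^{M-k}=(1+\theta^2p^2)^Me^{2ik\omega(p)}.
\end{equation}

We interpolate with the normalized Fej\'er kernel
\[
\Gamma(t)=\Big(\frac{\sin Mt}{M\sin t}\Big)^2=\sum_{|k|<M}a_ke^{2ikt},\qquad a_k=\frac{M-|k|}{M^2}.
\]
The $a_k$ are positive and sum to $\Gamma(0)=1$. On $[0,1]$ we have $0\le\omega\le\pi/4$ and $\omega'\ge\theta/2$. So if $p$ and $q$ are $\ell\ge1$ places apart in $\F_Q$, then
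\[
\frac\pi4\ge|\omega(p)-\omega(q)|\ge\frac{\theta\ell}{2Q^2}=\frac{6\ell}M.
\]
Since $\sin t\ge t/2$ on $[0,\pi/4]$, it follows that $\Gamma(\omega(p)-\omega(q))\le1/(9\ell^2)$. Thus the matrix $\big(\Gamma(\omega(p)-\omega(q))\big)_{p,q\in\F_Q}$ has unit diagonal, and the other entries in each row are nonnegative with sum at most $\pi^2/27<1/2$. By the Neumann series, it has an inverse of norm at most $2$ as an operator for the maximum norm. Hence there are real numbers $c_q$ with $|c_q|\le2\|y\|$ and
\[
\sum_{q\in\F_Q}c_q\,\Gamma(\omega(p)-\omega(q))=(1+\theta^2p^2)^{-M}y(p)\qquad(p\in\F_Q).
\]
Define
\[
h=\operatorname{Re}\sum_{q\in\F_Q}c_q\sum_{|k|<M}a_ke^{-2ik\omega(q)}h_k.
\]
By \eqref{eq:char}, $B_{2M}h=y$ on $\F_Q$. Finally, $\|h\|\le2|\F_Q|e^{144Q^4/M}\|y\|$, and $2|\F_Q|\le4Q^2\le M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tests}]
Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
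b_{2M,j}(p)\le e^{-M/(4Q^2)}\qquad\text{whenever }\Big|p-\frac j{2M}\Big|\ge\frac1{4Q}.
\end{equation}
Both tests use the same correction. Suppose that $g_0:\{0,\dots,2M+1\}\to\R$ satisfies
\begin{equation}\label{eq:almost}
|B_{2M}(\Delta g_0)(p)|\le e^{-M/(4Q^2)}\qquad(p\in\F_Q).
\end{equation}
Apply Lemma \ref{lem:interp} to the values of $B_{2M}(\Delta g_0)$ on $\F_Q$ to obtain $h$, and let $H(j)=\sum_{a<j}h(a)$. Then $\Delta H=h$, so $B_{2M}(\Delta(g_0-H))=0$ on $\F_Q$. This identity survives adding a constant to $g_0-H$ and rescaling it. The hypothesis $M\ge36Q^3$ gives $144Q^4/M\le M/(9Q^2)$, and $M\ge2Qs$ gives $M/(8Q^2)\ge s^2/(2M)$. Since $\frac14-\frac19>\frac18$, we obtain
\begin{equation}\label{eq:H}
\|H\|\le(2M+1)M\,e^{-M/(8Q^2)}\le(2M^2+M)\,e^{-s^2/(2M)}.
\end{equation}

\emph{The margin test.} Let $g_0(j)=\mathbf 1[j>M+s]-\kappa\mathbf 1[j>M]$, where
\[
\kappa=\binom{2M}{M+s}\Big/\binom{2M}M=\prod_{a=1}^s\Big(1-\frac s{M+a}\Big)\le e^{-s^2/(2M)}.
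\]
Then $B_{2M}(\Delta g_0)=b_{2M,M+s}-\kappa\,b_{2M,M}$, which vanishes at $1/2$. Every $p\in\F_Q$ other than $1/2$ has $|p-1/2|\ge1/(2Q)$, and $s/(2M)\le1/(4Q)$. So \eqref{eq:tail} bounds both nonnegative terms of this difference, and \eqref{eq:almost} follows. By \eqref{eq:H}, $g_0-H$ differs from $\mathbf 1[j>M+s]$ by at most $\kappa+\|H\|\le\lambda$. Hence
\[
g_{\rm mar}=\frac{g_0-H+\lambda}{1+2\lambda}
\]
has values in $[0,1]$, is $Q$-flat, and is within $2\lambda$ of $\mathbf 1[j>M+s]$.

\emph{The witness test.} Let $g_0(j)=\mathbf 1[j\ge2]$, so that $B_{2M}(\Delta g_0)=b_{2M,1}$. This vanishes at $0$. Every other $p\in\F_Q$ is at least $1/Q$, so \eqref{eq:tail} gives \eqref{eq:almost}. Moreover $h(0)=B_{2M}h(0)=b_{2M,1}(0)=0$, and therefore $H(0)=H(1)=0$. As $\|H\|\le\lambda$, the function
\[
g_{\rm wit}=\frac{g_0-H}{1+\lambda}
\]
vanishes at $0$ and $1$ and lies in $[1-2\lambda,1]$ elsewhere. It is the required $Q$-flat test.
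\end{proof}

\section{Proofs for the General Framework and its Applications}\label{app:framework}

\begin{proof}[Proof of Theorem \ref{thm:framework}]
Random dictatorship is anonymous, Pareto efficient and strategy-proof, so assume that $n\ge n_0$.

\emph{Property 1.} Since $Q=\Theta(n^{1/\gamma(\delta)})$, we have $Q\ge2RK$ once $n$ exceeds a suitable constant times $K^{\gamma(\delta)}$. Fix such an $n$, a voter $i$, and a belief $\phi$ with common denominator $k\le K$. Condition on the random permutation. In each committee, the bits of the members other than $i$ are i.i.d. Their bias is a multiple of $1/(2Rk)$, so it belongs to $\F_Q$. The committees and the chair are disjoint. Hence, for any fixed report of $i$, the $T$ test results and the chair's ballot are mutually independent. The winner is a function of these variables.

If $i$ is on a committee, then by flatness the distribution of that committee's result does not depend on her bit. So the distribution of the winner does not depend on her report. The same is true if she has no role. If she is the chair, the test results do not depend on her report, and given those results the winner is either a fixed candidate or her reported top choice. In every case truthfulness is optimal for every consistent utility function. Averaging over the permutation proves property 1.

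\emph{Property 2.} The random permutation makes $v$ anonymous. The chair's top choice is never dominated. Suppose instead that the winner is $x=r(\vec P^*)$ for a compatible $\vec P^*$, and let $y\ne x$. Since $r$ is Pareto efficient, some ballot of $\vec P^*$ ranks $x$ above $y$. By compatibility, $(x,y)$ was accepted. Since $g_{\rm wit}(0)=0$, some actual voter ranks $x$ above $y$. So $y$ does not dominate $x$.

\emph{Property 3.} Fix $\vec P$, and put $a=s/(8Tm^2)$. Let $J$ be the number of ones in a given committee. We may generate $J$ by first drawing this committee's bit for all $n$ voters, with sum $S$, and then sampling $N$ voters without replacement. Applying Hoeffding's inequality to $S-\E[S]$ and to $J-NS/n$, each with deviation $a/2$, gives
\[
\Pr\big[|J-\E[J]|>a\big]\le4e^{-a^2/(2n)}.
\]
So, except with probability $T(4e^{-a^2/(2n)}+2\lambda)=e^{-\Omega(n^{2\delta})}$, the following all hold: every committee has $|J-\E[J]|\le a$; every margin test accepts exactly when $J>M+s$; and every witness test accepts exactly when $J\ge2$. Assume this event.

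For the committee of $w$ we have $\E[J]=M+\frac12+\frac{Nw(\vec P)}{2Rn}$. Using $a\le s/4$ and $1\le n/N\le2T$, we get
\begin{align}
w\text{ accepted}&\ \Longrightarrow\ \frac{Nw(\vec P)}{2Rn}\ge\frac s2\ \Longrightarrow\ w(\vec P)\ge Rs,\label{eq:acc}\\
w\text{ rejected}&\ \Longrightarrow\ \frac{Nw(\vec P)}{2Rn}\le\frac{5s}4\ \Longrightarrow\ w(\vec P)\le5RTs\le c\,n^{1/2+\delta}.\label{eq:rej}
\end{align}
If a pair $(x,y)$ is rejected, its committee has $\E[J]\le1+a$, so at most $2T(1+a)$ voters rank $x$ above $y$. Call a ballot \emph{exceptional} if it ranks $x$ above $y$ for some rejected pair $(x,y)$. The number of exceptional ballots is at most
\[
2Tm^2(1+a)=2Tm^2+s/4<s/2<n.
\]
Replace each of them by a copy of a ballot that is not exceptional. This changes each $w(\vec P)$ by less than $Rs$, so by \eqref{eq:acc} the new profile is compatible. The rule therefore elects $r(\vec P^*)$ for some compatible $\vec P^*$. By \eqref{eq:rej}, every $w$ with $w(\vec P)>c\,n^{1/2+\delta}$ was accepted, and so has $w(\vec P^*)>0$.
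\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
Let $X,X^*\in\Z^{\P}$ count the ballots of each type in $\vec P$ and $\vec P^*$, and view statistics as linear forms on $\Z^\P$. Let $\mathcal L$ consist of $W$ and the coordinate functions. For $\xi\in\{-1,1\}^{\mathcal L}$, let
\[
S_\xi=\Big\{d\in\Z^\P:\ \sum_Pd_P=0,\quad \xi_\ell\,\ell(d)\ge0\text{ for all }\ell\in\mathcal L\Big\}.
\]
By Gordan's lemma, the integer points of a rational polyhedral cone are the nonnegative integer combinations of finitely many of them \cite[Theorem 16.4]{Sch86}. Choose such generators for each $S_\xi$, and let $A\ge1$ bound the $\ell_1$ norms of all of them.

The vector $X^*-X$ lies in some $S_\xi$. Write it as a sum $d_1+\dots+d_k$ of generators of $S_\xi$, with repetitions allowed. For a set $I$ of indices, let $X_I=X+\sum_{j\in I}d_j$. For every $\ell\in\mathcal L$, the value $\ell(X_I)$ lies between $\ell(X)$ and $\ell(X^*)$. So $X_I$ counts the ballots of an $n$-voter profile, and any $w$ with equal signs at $X$ and $X^*$ has that sign at $X_I$.

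Each remaining $w\in W$ has $|w(X)|\le t$. For each such $w$, include in $I$ some $\lfloor t\rfloor+1$ indices $j$ with $w(d_j)\ne0$, or all such indices if there are fewer. In the first case $w(X_I)$ and $w(X^*)$ both have sign $\xi_w$. In the second case they are equal. Thus $X_I$ has the signs of $X^*$, and $\|X_I-X\|_1\le2A|W|t$. We may take $C_W=2A|W|+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
Choose an integer $L\ge m!/\eta$. Apply Theorem \ref{thm:framework} with $c=1$ and the statistics $\pm(L\cdot\mathbf 1[\,\cdot=P]-a)$, for $P\in\P$ and $a\in\{0,\dots,L\}$. On the event in its property 3, let $X,X^*$ count the ballots in $\vec P,\vec P^*$. If $X_P^*>X_P+2n/L$, then some $a\in\{0,\dots,L\}$ satisfies $LX_P+n\le an\le LX_P^*$. The statistic $a-L\cdot\mathbf 1[\,\cdot=P]$ is then at least $n$ on $\vec P$ and at most $0$ on $\vec P^*$, contrary to that property. The case $X_P^*<X_P-2n/L$ is symmetric. So $\|X^*-X\|_1\le2\,m!\,n/L\le2\eta n$, and some reordering of $\vec P^*$ differs from $\vec P$ in at most $\eta n$ ballots. Since $r$ is anonymous, this reordering has the same winner.
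\end{proof}

\section{Proofs for our Impossibility Results}\label{app:negative}

\begin{proof}[Proof of Lemma \ref{lem:critical}]
Let each voter toss a coin of bias $p$, and draw her ballot from $\phi_1$ on heads and from $\phi_0$ on tails. The probability $g(j)$ that $z$ wins given $j$ heads does not depend on $p$, and $G=B_ng$.

Suppose that the move transfers mass $t$ from $P$ to $P'$. Fix $p\in\F_{\lfloor K/k\rfloor}$, so that $\phi=(1-p)\phi_0+p\phi_1\in\Phi_K$. Let $D_i\in\R^\C$ be the change in the distribution of the winner when voter $i$ reports $P'$ instead of $P$ and the other ballots are drawn from $\phi$. Strategy-proofness gives $u\cdot D_i\le0$ for $u$ consistent with $P$, and $u\cdot D_i\ge0$ for $u$ consistent with $P'$. The indicator of a common initial segment of $P$ and $P'$ is a limit of utility functions of either kind. So $D_i$ sums to zero over every such segment. The candidates above $z$ form one such segment, and adding $z$ gives another. Hence $D_i(z)=0$. The winning probability is multilinear in the voters' ballot distributions, so $G'(p)=t\sum_iD_i(z)=0$.
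\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:farey}]
Consecutive points of $\F_Q$ with reduced denominators $b,b'$ are $1/(bb')$ apart and satisfy $b+b'>Q$ \cite[Chapter III]{HW79}. So their distance is at most $\frac1Q(\frac1b+\frac1{b'})$. Sort the reduced denominators of $q_1,\dots,q_J$ as $b_1\le\dots\le b_J$. The fractions with the first $\ell$ of these denominators are pairwise at least $1/b_\ell^2$ apart. Hence $1/b_\ell^2\le L/(\ell-1)$ for $\ell\ge2$.

For part 1, $\F_Q$ contains all multiples of $1/Q$ in $[0,1]$, so $q_J-q_1\ge6/Q$. Each point borders at most two gaps, and so
\[
\frac6Q\le\frac2Q\sum_{\ell=1}^J\frac1{b_\ell}\le\frac2Q\big(1+2\sqrt{LJ}\big).
\]
Thus $J\ge1/L=Q/8$. For part 2, using $J-1\le Q^2$, we have
\[
\sum_{a<J}(q_{a+1}-q_a)^2\le\frac4{Q^2}\sum_{\ell=1}^J\frac1{b_\ell^2}\le\frac4{Q^2}\big(1+L(1+2\ln Q)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
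For part 1, let $\zeta=a+ib$ lie on the circle of radius $12/Q\le\tau/2$ about $p$. Then $a$ and $1-a$ are at least $\tau/2$, and
\[
|\zeta|+|1-\zeta|\le1+\frac{b^2}{2a}+\frac{b^2}{2(1-a)}\le1+\frac{288}{\tau Q^2}.
\]
Since $G'=nB_{n-1}(\Delta g)$ and $\|\Delta g\|\le1$, on this circle we have
\[
|G'(\zeta)|\le n\big(|\zeta|+|1-\zeta|\big)^{n-1}\le n\,e^{288n/(\tau Q^2)}.
\]
By Lemma \ref{lem:farey}(1), $G'$ has $J\ge Q/8$ distinct zeros $q_1,\dots,q_J$ within distance $4/Q$ of $p$. Each is at distance at least $8/Q$ from the circle. The maximum modulus principle, applied to the polynomial $G'(\zeta)/\prod_j(\zeta-q_j)$, shows that $|G'(p)|$ is at most $2^{-J}$ times the maximum of $|G'|$ on the circle.

For part 2, we may assume that $G(p)>0$. Then $\pi(j)=g(j)b_{n,j}(p)/G(p)$ is a probability distribution. Since $b_{n,j}'(p)=b_{n,j}(p)\frac{j-np}{p(1-p)}$, the equation $G'(p)=0$ says that $\pi$ has mean $np$. By Jensen's inequality,
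\[
\frac{G(q)}{G(p)}=\E_{j\sim\pi}\Big[\Big(\frac qp\Big)^j\Big(\frac{1-q}{1-p}\Big)^{n-j}\Big]\ge\exp\Big(-n\Big[p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\Big]\Big).
\]
By $\ln t\le t-1$, the last bracket is at most $(p-q)^2/(q(1-q))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Write $F(\phi)$ for the vector $F(\cdot,\phi)$ and $e_P$ for the unit mass at $P$. All masses below are rational.

\emph{Step 1: $F$ depends only on the top shares.} Consider an $\{x,y\}$-move within $\Lambda$, of mass $t$ from $P$ to $P'$, where $P$ and $P'$ have the same top candidate $z$. Then $z\notin\{x,y\}$, and the change in $F$ is
\[
D(\psi)=F(\psi+te_{P'})-F(\psi+te_P)
\]
for a strictly positive vector $\psi$ of total mass $1-t$. Let $\psi'$ be strictly positive and obtained from $\psi$ by a $\{z,z'\}$-move, for any $z'\neq z$. By (L), $D(\psi')-D(\psi)$ is supported on $\{x,y\}$. Pairing its four terms the other way shows that it is also supported on $\{z,z'\}$. These sets share at most one candidate, and the coordinates of the vector sum to zero. So $D(\psi')=D(\psi)$.

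By raising $z$ one position at a time, we can use such moves to put all but an arbitrarily small part of $\psi$ on orderings with top $z$, keeping all coordinates positive. By (U), both terms of $D$ then approach the point mass at $z$. Hence $D(\psi)=0$.

Any two beliefs in $\Lambda$ with equal top shares are connected within $\Lambda$ by moves that preserve the top candidate: carry mass from orderings with a surplus to orderings with a deficit and the same top, along paths of adjacent swaps below the top. So $F$ depends only on the top shares.

\emph{Step 2: $F(x,\cdot)$ depends only on $\sigma_x$.} Let $x,y,z$ be distinct, and consider transferring top share $t<\sigma_y$ from $y$ to $z$. By Step 1, we may use a belief with mass greater than $t$ on an ordering that begins with $y,z$. The transfer is then a $\{y,z\}$-move within $\Lambda$, which leaves $F(x,\cdot)$ unchanged. Such transfers connect any two positive share vectors with the same $x$-coordinate. Thus $F(x,\phi)=h_x(\sigma_x(\phi))$ for a function $h_x$ on the rationals in $(0,1)$.

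\emph{Step 3: $h_x$ is the identity.} Let $y\ne x$, and let $a,b,t>0$ with $a+b+t<1$. Since $m\ge3$, we can divide the remaining share among the other candidates. Give $(x,y)$ the shares $(a+t,b)$ and then $(a,b+t)$. The winning probabilities sum to one in both cases, so
\[
h_x(a+t)-h_x(a)=h_y(b+t)-h_y(b).
\]
Any two values of $a$ in $(0,1-t)$ can be paired with the same small $b$, so the left side does not depend on $a$. Hence $h_x$ is affine on every grid $\{1/k,\dots,(k-1)/k\}$, and therefore on all rationals in $(0,1)$. Condition (U) for $x$ gives $h_x(a)\to1$ as $a\to1$. Condition (U) for $y$ gives $h_x(a)\to0$ as $a\to0$. So $h_x(a)=a$.
\end{proof}

\end{document}
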